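# Capacity of multivariate channels with correlated multiplicative noise: how far it can exceed the Gaussian lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the memoryless channel $Y=(A+H)X+Z$ with $n$ inputs, $m$ outputs and average power $P$ per input. The matrix $A$ is known. The Gaussian matrix $H$ is unknown at both ends and has an arbitrary covariance $\Sigma/n$. Treating $HX$ as Gaussian noise gives a lower bound on the capacity, which Sengupta and Mitra found to be exact to leading order for $A=\alpha I$ and i.i.d. entries. We determine how large its error can be.

For every $A$ and $\Sigma$, the error is at most $\|\Sigma\|P\sqrt{m\log(n+1)}+\log4$. It is $O(\log n)$ when $m=n$, $P$ is fixed, $\|\Sigma\|$ is bounded and the singular values of $A$ are bounded above and away from zero. An example with $A=\alpha I$ and small fixed $\alpha$ attains this order.

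For $A=0$ the square root order is attained. Fix $P$ and $0<\epsilon<1$, let $m=n$, and put $\theta=\epsilon P/(1+P)$. There are covariances with $\|\Sigma-I\|\le\epsilon$ whose capacity is asymptotic to $\frac{\theta}{2\sqrt{1-\theta^2}}\sqrt{n\log n}$, against $\frac12\log n$ for $\Sigma=I$. This constant is optimal among such covariances with independent rows, and optimal within a factor $1+\theta$ among all of them.

## 1 Introduction

Sengupta and Mitra [1] evaluated two channels with an unknown i.i.d. Gaussian transfer matrix by the saddle point method. When the matrix is entirely unknown, only the length of the input vector carries information, and the capacity grows like $\frac12\log m$. When a known multiple of the identity is added, the capacity per dimension equals that of an additive Gaussian channel with the same second moments. In both cases this Gaussian lower bound misses little. They allow correlated entries only when the receiver knows the matrix. Here we ask how far the two conclusions extend when the unknown entries are correlated.

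The channel is

$$Y_i=\sum_{j=1}^n(A_{ij}+H_{ij})X_j+Z_i,\qquad i=1,\dots,m,\qquad \mathbb E|X|^2\le nP. \tag{1}$$

Both $Z$ and $H$ are circularly symmetric complex Gaussian. They are independent of each other and of $X$, and are drawn afresh at each use. The covariance of $Z$ is the identity, and

$$\mathbb E[H_{ik}H_{jl}^*]=\tfrac1n\Sigma_{ik,jl}.$$

Here $\Sigma$ is any non-negative definite matrix on $\mathbb C^m\otimes\mathbb C^n$, not necessarily a tensor product. Both ends know $A$ and $\Sigma$. The capacity is $\mathcal C=\sup I(X;Y)$, in nats. By quantisation and lower semicontinuity of mutual information, upper bounds need only be proved for inputs with finitely many values.

For an $n\times n$ matrix $Q\ge0$, define

$$B(Q)=nAQA^\dagger,\qquad K(Q)=I+n\,\mathbb E[HQH^\dagger],$$

$$G(Q)=\log\det\big(B(Q)+K(Q)\big)-\log\det K(Q).$$

A Gaussian input of covariance $nQ$ achieves at least $G(Q)$. This is because Gaussian noise is the worst noise of given covariance that is uncorrelated with a Gaussian input [2, 3]. Allowing time sharing,

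$$\mathcal C\ \ge\ \mathcal G(P):=\sup\{\mathbb E\,G(Q):\ Q\ge 0\text{ random},\ \mathbb E\operatorname{tr}Q\le P\}. \tag{2}$$

For $A=\alpha I$ and $\Sigma=\beta^2I$, the right side is the expression $n\log[1+\alpha^2P/(1+\beta^2P)]$ of [1]. For $A=0$ it vanishes. Our subject is the difference $\mathcal C-\mathcal G$.

Earlier comparisons with the Gaussian bound include [4], for i.i.d. estimation errors. The limit of high power at fixed size is treated in [5]. The logarithmic growth with $m$ is studied in [6]. Yang and Combes [7], building on [8], obtain capacity $\frac d2\log m+O(1)$, with the constant term, when the receive antennas see i.i.d. samples from a regular family of fixed dimension $d$. These results do not cover an arbitrary covariance with both arrays growing.

Section 2 treats an arbitrary known part $A$, Section 3 a well conditioned one, and Section 4 the case $A=0$. The longer derivations are in the appendices.

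Several ingredients are borrowed. Decomposing a distribution by a Gaussian observation is due to Eldan [9], and we use the formulation of [10]. Using the von Neumann entropy as a bounded potential is in the spirit of [11]. Taking $N$ tensor copies of the input is an analogue of Maurey's sampling argument [12].

**Conventions.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $v=X/\sqrt n$ and $K_v=K(vv^\dagger)$, which is the covariance of $Y$ given $v$. A matrix $W$ on $\mathbb C^m\otimes\mathbb C^n$ has $n\times n$ blocks $W_{ij}$, and $W[x]$ denotes the $m\times m$ matrix with entries $x^\dagger W_{ij}x$. Thus $K_v=I+\Sigma[\bar v]$, where $\bar v$ is the complex conjugate of $v$.

## 2 Channel partly known: arbitrary matrix size, arbitrary known part

**Theorem 1.** *For all $m,n,A$, all $P>0$ and every covariance with $\|\Sigma\|\le b$,*

$$0\le\mathcal C-\mathcal G(P)\le bP\sqrt{m\log(n+1)}+\log4 .$$

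In particular, for $m=n$ and fixed $b,P$, the Gaussian bound gives the limiting capacity per dimension whatever the mean and the correlations.

### 2.1 An entropy inequality

All our upper bounds use the following lemma, proved in Appendix A.

Let $v$ take finitely many values. Given $v$, let $Y_s$ be circularly symmetric Gaussian about a mean $\mu_v$, with covariance $M_v+sI$, where $M_v\ge0$ and $s>0$. Define the centred score $\xi$ by

$$u=(M_v+s)^{-1}(Y_s-\mu_v),\qquad \xi=u-\mathbb E[u\mid Y_s].$$

Attach to each value $v$ a matrix $\rho_v\ge0$, all of the same size, and put

$$\rho=\mathbb E[\rho_v\mid Y_s],\qquad \Phi(s)=\mathbb E\operatorname{tr}\rho\log\rho .$$

**Lemma.** *De Bruijn's identity $I(v;Y_s)=\int_s^\infty\mathbb E|\xi|^2\,ds'$ holds. Moreover $\Phi'\le0$, and for any matrices $O_i$ depending on $Y_s$, with finite second moments,*

$$\Big|\mathbb E\sum_i\xi_i^*\operatorname{tr}\rho_vO_i\Big|^2\le-\Phi'(s)\cdot\frac12\,\mathbb E\sum_i\operatorname{tr}\rho_v\big(O_i^\dagger O_i+O_iO_i^\dagger\big). \tag{3}$$

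If the $\rho_v$ have unit trace and are supported on a common space of dimension $d$, then $-\log d\le\Phi\le0$.

### 2.2 Side information about the noise covariance

Give the receiver the matrix $U_t=K_v+t^{-1/2}Z_t$. Here $Z_t$ has i.i.d. standard complex Gaussian entries and is independent of $(v,Y)$. We couple these observations so that decreasing $t$ adds independent noise. Set

$$Q_t=\mathbb E[vv^\dagger\mid U_t],\qquad D(t)=\mathbb E\|K_v-K(Q_t)\|_F^2 .$$

Then $Q_t$ is a martingale and $D$ is nonincreasing. The Lemma applies with $s=1/t$, $M_v=0$ and $\xi=-t\,(K_v-K(Q_t))$. It gives $I(v;U_t)=\int_0^tD$.

Given $U_t$, the second moment of $Y$ is $B(Q_t)+K(Q_t)$. The maximum entropy property of the Gaussian therefore gives

$$I(v;Y\mid U_t)\le\mathbb E\,G(Q_t)+\mathbb E\big[\log\det K(Q_t)-\log\det K_v\big].$$

On $K\ge I$, the second derivative of $-\log\det K$ in a direction $T$ is at most $\|T\|_F^2$. Since $K(Q_t)=\mathbb E[K_v\mid U_t]$, the last expectation is at most $D(t)/2$. Hence

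$$I(v;Y)\le\mathbb E\,G(Q_t)+\int_0^tD+\tfrac12D(t). \tag{4}$$

Suppose now that a fixed Hermitian block matrix $O$ satisfies $\operatorname{tr}\rho_vO_{ij}=(K_v)_{ij}+c_{ij}$ for some constants $c_{ij}$. The left side of (3) is then $t^2D(t)^2$. Also,

$$\sum_{ij}O_{ij}^\dagger O_{ij}=\sum_{ij}O_{ij}O_{ij}^\dagger=\sum_i(O^2)_{ii}\le m\|O\|^2I.$$

Writing $\Phi_t$ for $\Phi(1/t)$, we obtain

$$\int_{t'}^tD^2\le m\|O\|^2\,\big(\max_v\operatorname{tr}\rho_v\big)\,(\Phi_t-\Phi_{t'}). \tag{5}$$

### 2.3 Proof of Theorem 1

First suppose $|v|^2\le p$. Take $\rho_v=\psi\psi^\dagger$, where

$$\psi=\Big(\bar v/\sqrt p,\ \sqrt{1-|v|^2/p}\Big)\in\mathbb C^{n+1},$$

and take $O_{ij}=p(\Sigma_{ij}\oplus0)-\frac12pb\,\delta_{ij}I$. Then $\|O\|\le pb/2$, and (5) gives

$$\int_0^\infty D^2\le\tfrac14mb^2p^2\log(n+1).$$

Put $F(t)=\int_0^tD$ and $\gamma=\inf_{t>0}[F(t)+D(t)/2]$. Since $F'\ge2(\gamma-F)$, we have $F(\infty)\ge\gamma$, and so

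$$\int_0^\infty D^2\ge\int2(\gamma-F)_+\,dF=\gamma^2 .$$

Thus $\gamma\le\frac12bp\sqrt{m\log(n+1)}$.

For a general input, reveal $j=\lfloor|v|^2/P\rfloor$ to the receiver. This non-negative integer has mean at most one, so its entropy is at most $\log4$. Conditionally on $j$, apply (4) with $p=(j+1)P$ and with $t$ approaching the infimum. Then average over $j$, using $\mathbb Ep\le2P$ and $\mathbb E\operatorname{tr}Q_t\le P$. ∎

## 3 Channel partly known: square matrices, well conditioned known part

For the known part $\alpha I$ considered in [1], the error is far smaller than Theorem 1 allows, whatever the correlations.

**Theorem 2.**

*(a) Let $m=n\ge2$ and $\|\Sigma\|\le b$, and let the singular values of $A$ lie in $[\alpha_1,\alpha_2]$ with $\alpha_1>0$. Then*

$$0\le\mathcal C-\mathcal G(P)\le C\log n,$$

*where $C$ depends only on $\alpha_1,\alpha_2,b,P$.*

*(b) Fix $P>0$ and $0<\epsilon<1$, and then a sufficiently small $\alpha>0$. For $A=\alpha I$ and every large even $n$, there is a covariance with $\|\Sigma-I\|\le\epsilon$ for which $\mathcal C-\mathcal G(P)\ge c\log n$. Here $c>0$ does not depend on $n$.*

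Part (a) is proved in Appendix B. The idea is that a large $D(t)$ makes $Q_t$ fluctuate, and a known part of full rank penalises these fluctuations. We also show there that any random $Q$ attaining (2) satisfies

$$\|Q\|\le C/n\quad\text{almost surely.} \tag{6}$$

Part (b) comes from a continuous symmetry which the optimal $Q$ breaks. In its proof, $c$ and $C$ denote positive constants independent of $n$.

**Proof of (b).** Let $\sigma_1,\sigma_3$ be the two real Pauli matrices, each tensored with $I_{n/2}$. Take

$$\Sigma=I-\tfrac\epsilon2(\sigma_1\otimes\sigma_1+\sigma_3\otimes\sigma_3).$$

Write $p=\operatorname{tr}Q$ and $z=(z_1,z_3)$ with $z_a=\operatorname{tr}\sigma_aQ$, so that $|z|\le p$. Then

$$K(Q)=(1+p)I-\tfrac\epsilon2(z_1\sigma_1+z_3\sigma_3),$$

$$G(Q)\le\operatorname{tr}K^{-1}B\le\frac{n\alpha^2p}{1+p-\epsilon|z|/2}\le n\alpha^2\Big[\frac p{1+p}+\frac{\epsilon|z|}2\Big].$$

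On the other hand, the choice $Q=P(I+\sigma_3)/n$ gives

$$\mathcal G(P)\ge\frac n2\log\Big(1+\frac{2\alpha^2P}{1+P-\epsilon P/2}\Big)\ge\frac{n\alpha^2P}{1+P}+cn$$

once $\alpha$ is small. We also require $\alpha^2<\epsilon/2$.

The supremum in (2) is attained, because $G$ is continuous and $0\le G\le n\log(1+\alpha^2p)$. By the last two bounds and Jensen's inequality, an optimal $Q$ has $\mathbb E|z|\ge c$. By (6), $|z|\le C$. So $|z|\ge c$ with probability at least $c$.

A real rotation of the factor $\mathbb C^2$ preserves $G$ and rotates $z$. We may therefore take the angle $\varphi$ of $z$ to be uniform given $|z|$. Let $X$ be Gaussian with covariance $nQ$ given $Q$. Then

$$I(X;Y)=I(X;Y\mid Q)+I(Q;Y)\ge\mathcal G(P)+I(\varphi;Y\mid|z|).$$

Given $v$, the statistic $Y^\dagger\sigma_aY/n$ has mean $(\alpha^2-\epsilon/2)\,v^\dagger\sigma_av$ and variance at most $C(1+|v|^2)^2/n$. Given $Q$, the variable $v^\dagger\sigma_av$ has mean $z_a$ and variance at most $\operatorname{tr}Q^2\le C/n$.

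Hence, whenever $|z|\ge c$, the angle can be estimated from $Y$ with mean square error $C/n$. Its conditional differential entropy is then at most $C-\frac12\log n$. This gives $I(\varphi;Y\mid|z|)\ge c\log n-C$. ∎

## 4 Channel unknown at both ends: large matrix size, general covariance

Now let $A=0$, so that the error of the Gaussian bound is the whole capacity. Fix $P>0$ and $\epsilon_0<1$. For $0<\epsilon\le\epsilon_0$, which may vary with $m$, put

$$\theta=\frac{\epsilon P}{1+P},\qquad\kappa=\frac\theta{\sqrt{1-\theta^2}},\qquad R=\kappa\sqrt m,\qquad L=\log\frac nR .$$

**Theorem 3.** *Let $A=0$, and let $m,n\to\infty$ with $n/R\to\infty$ and $R^2/\log n\to\infty$.*

*(a) There is a diagonal $\Sigma$, with entries $1\pm\epsilon$, for which $\mathcal C\ge(1-o(1))R\sqrt{L/2}$.*

*(b) Uniformly over all $\Sigma$ with $\|\Sigma-I\|\le\epsilon$,*

$$\mathcal C\le(1+\theta+o(1))\,R\sqrt{L/2}+O(\log m).$$

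*If the rows of $H$ are independent, $1+\theta$ can be replaced by $1$.*

For $m=n$ the term $O(\log m)$ is negligible. If in addition $\epsilon$ is fixed, then $R\sqrt{L/2}\sim\frac\kappa2\sqrt{n\log n}$. So the order in Theorem 1 cannot be improved, and Theorem 2(a) fails without a lower bound on the singular values.

If $m=n$ and $\sqrt{(\log n)/n}\ll\epsilon\ll1$, the two parts match. The largest capacity over all covariances with $\|\Sigma-I\|\le\epsilon$ is then asymptotic to $R\sqrt{L/2}$, which is much larger than $\log n$. Thus even a vanishing perturbation of the covariance can destroy the logarithmic law of [1].

We do not determine whether the factor $1+\theta$ can be removed for fixed $\epsilon$ and dependent rows.

### 4.1 The example

We switch on one antenna in each of $k$ groups, as in a sparse superposition code [13]. The powers of the antennas then act like inputs to optical intensity channels. The form $R\sqrt{L/2}$ corresponds to the low power capacity $\mathcal E\sqrt{\frac12\log(1/\mathcal E)}$ of such a channel [14, 15], although the proof does not use that result.

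Choose the diagonal entries $\nu_{ij}=\Sigma_{ij,ij}$ independently. Each equals $1+\epsilon$ with probability $(1-\theta)/2$, and $1-\epsilon$ otherwise. Then

$$1+P\nu_{ij}=\mu(1+\kappa w_{ij}),\qquad\mu=(1+P)(1-\theta^2),$$

where the $w_{ij}$ are i.i.d. and uniformly bounded, with mean zero and variance one.

Fix $\gamma>0$ and let

$$k=\Big\lfloor\frac R{(1+2\gamma)\sqrt{2L}}\Big\rfloor,\qquad M=\lfloor n/k\rfloor .$$

The hypotheses give $k\to\infty$, $L\to\infty$, $L=o(m)$ and $\log M\sim L$.

Form $k$ disjoint groups of $M$ antennas. In group $l$, choose an antenna $J_l$ uniformly and independently, and let it send $\sqrt{nP/k}$. All other antennas send zero. This input also obeys the peak constraint used in [1]. We have

$$\zeta_i:=\frac{|Y_i|^2}\mu-1=\Big(1+\frac\kappa k\sum_lw_{iJ_l}\Big)e_i-1,$$

where the $e_i$ are independent unit exponentials, independent of $w$ and $J$.

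The receiver computes $T_j=\sum_iw_{ij}\zeta_i$. Condition on $J$ and average over $\nu$. Each $T_j$ is then a sum of $m$ i.i.d., uniformly subexponential terms. We compare it with the threshold $(1+\gamma)\sqrt{2mL}$.

- For an active antenna, $T_j$ has mean $m\kappa/k\ge(1+2\gamma)\sqrt{2mL}$ and variance $O(m)$. By Chebyshev's inequality, it falls below the threshold with probability $O(1/(\gamma^2L))$.
- For an inactive antenna, each term has mean zero and variance $1+2\kappa^2/k=1+o(1)$. The threshold is $o(m)$, so by Bernstein's inequality $T_j$ exceeds it with probability at most $\exp[-((1+\gamma)^2-o(1))L]$.

A union bound within one group shows that each $J_l$ is recovered with probability $1-o(1)$. Independence of the $J_l$ and Fano's inequality now give

$$I(X;Y\mid\nu)\ge\sum_lI(J_l;Y\mid\nu)\ge(1-o(1))\,kL .$$

Some fixed $\nu$ does at least as well as the average. Letting $\gamma\to0$ proves (a). ∎

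### 4.2 The upper bound

To obtain the constant, we apply the Lemma to the channel output itself, with $\rho_v$ built from $N$ tensor copies of the input direction. The result is the following inequality, derived in Appendix C.

**Proposition.** *Let $W$ be a matrix on $\mathbb C^m\otimes\mathbb C^n$ with $I\le W\le(1+\beta)I$, where $\beta\le\beta_0$. Let $v$ take finitely many values, each with an associated unit vector $x\in\mathbb C^n$. Given $v$, let $Y$ be centred circularly symmetric Gaussian with covariance $M_v$, where*

$$e^{-1/\sqrt m}\,W[x]\le M_v\le W[x].$$

*For an integer $N\ge1$, put $\ell=\log\binom{n+N-1}N$. Then*

$$\sqrt{I(v;Y)}\le\Big(\frac{m\,g(\beta)^2\,\ell}{2N}\Big)^{1/4}+2\sqrt\ell+C\Big(1+\frac{\beta^2\sqrt m}N\Big), \tag{7}$$

*where $g(\beta)=\sqrt{1+\beta}-1$ and $C$ depends only on $\beta_0$. If $W_{ij}=0$ for $i\ne j$, one may take $g(\beta)=\beta/(2\sqrt{1+\beta})$.*

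**Proof of Theorem 3(b).** Reveal $j=\lfloor\sqrt m\log(1+2|v|^2)\rfloor$. Its mean is $O(\sqrt m)$, so its entropy is $O(\log m)$. Define $p_j$ by $1+2p_j=e^{(j+1)/\sqrt m}$. Then $p_j\ge|v|^2$ and $\mathbb Ep_j\le P+o(1)$.

Since $0\le\Sigma\le2I$, the Proposition applies conditionally on $j$, after rescaling $Y$, with

$$x=\frac{\bar v}{|v|},\qquad W=\frac{I+p_j\Sigma}{1+(1-\epsilon)p_j},\qquad\beta=\beta(p_j)=\frac{2\epsilon p_j}{1+(1-\epsilon)p_j}.$$

If $v=0$, any unit vector $x$ will do. Note that $\beta=O(\theta)$ uniformly in $j$.

The function $\beta(p)$ and both choices of $g$ are increasing, concave and zero at zero. Hence

$$\mathbb E\,g(\beta(p_j))\le(1+o(1))\,g(\beta(P)).$$

Now $1+\beta(P)=(1+\theta)/(1-\theta)$. For independent rows this gives $g(\beta(P))=\kappa$. In general it gives

$$g(\beta(P))=\frac{1+\theta-\sqrt{1-\theta^2}}{\sqrt{1-\theta^2}}\le(1+\theta)\kappa .$$

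Put $k=R/\sqrt L$, $\omega=\min(k^{1/4},L)$ and $N=\lceil k/\omega\rceil$. All three tend to infinity, and

$$\frac\ell N\le\log\Big[e\Big(1+\frac nN\Big)\Big]\le(1+o(1))L,\qquad\ell=o(kL),$$

$$\Big(1+\frac{\beta^2\sqrt m}N\Big)^2=O(\omega^2L)=o(kL).$$

Average (7) over $j$ using Minkowski's inequality. Since $kL=R\sqrt L$, we get

$$I(v;Y\mid j)\le(1+o(1))\,g(\beta(P))\sqrt{mL/2}.$$

Adding the entropy of $j$ proves (b). ∎

## 5 Appendix A

We prove the Lemma. Restrict all matrices to the sum of the ranges of the $\rho_v$. On this space $\rho=\rho(s,y)$ is positive definite.

Let $q$ be the density of $Y_s$, and let $\mathcal L=\sum_i\partial_i\bar\partial_i$ in Wirtinger derivatives. Both $q$ and $q\rho$ solve $\partial_s=\mathcal L$. For $f(\rho)=\operatorname{tr}\rho\log\rho$, the chain rule gives

$$(\partial_s-\mathcal L)\big(qf(\rho)\big)=-q\sum_if''(\rho)[\partial_i\rho,\bar\partial_i\rho].$$

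We may integrate this over $y$ without boundary terms. Indeed, the mixture is finite, so $\|\log\rho\|=O(1+|y|^2)$. Also, each real derivative of $\rho$ lies between $\pm\rho$ times a polynomial in $|y|$. Every term is therefore bounded by $q$ times a polynomial, locally uniformly in $s$.

Differentiating the posterior probabilities gives $\bar\partial_i\rho=-T_i$, where $T_i=\mathbb E[\xi_i\rho_v\mid Y_s]$. In an eigenbasis of $\rho$, with eigenvalues $r_a$, we obtain

$$-\Phi'(s)=\mathbb E\sum_{i,a,b}|(T_i)_{ab}|^2\,\frac{\log r_a-\log r_b}{r_a-r_b}\ \ge\ \mathbb E\sum_{i,a,b}\frac{2|(T_i)_{ab}|^2}{r_a+r_b}. \tag{8}$$

The quotient means $1/r_a$ when $r_a=r_b$. The inequality holds because the logarithmic mean is at most the arithmetic mean.

The left side of (3) equals $|\mathbb E\sum_i\operatorname{tr}T_i^\dagger O_i|^2$. Furthermore,

$$\sum_{a,b}|(O_i)_{ab}|^2(r_a+r_b)\le\operatorname{tr}\rho\,(O_iO_i^\dagger+O_i^\dagger O_i).$$

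So (3) follows from (8) by the Cauchy–Schwarz inequality.

Finally, take the $\rho_v$ to be mutually orthogonal projections of rank one. Then $-\Phi$ is the conditional entropy of $v$, and the equality in (8) reads $-\frac d{ds}I(v;Y_s)=\mathbb E|\xi|^2$. Since $I(v;Y_s)\to0$ as $s\to\infty$, de Bruijn's identity follows. ∎

## 6 Appendix B

We prove Theorem 2(a) and (6). Here $c,C>0$ depend only on $\alpha_1,\alpha_2,b,P$, and may change from line to line.

The function $\mathcal G$ is concave and nondecreasing. Let $\lambda$ be the slope of a supporting line at $P$, and define the deficit

$$\delta(Q)=\mathcal G(P)+\lambda(\operatorname{tr}Q-P)-G(Q)\ \ge0 .$$

**Step 1: $\lambda\ge cn$.** Let $p=\operatorname{tr}Q>0$, and let $s_i$ be the eigenvalues of $K(Q)^{-1}B(Q)$. Then $\sum s_i\le n\alpha_2^2p$. From $\log(1+s)\le s/\sqrt{1+s}$ and Cauchy–Schwarz,

$$G(Q)^2\le n\alpha_2^2p\sum_i\frac{s_i}{1+s_i}\le n^2\alpha_2^2p .$$

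With $\gamma=1/(2+2bp)$ we have $\frac12K(2Q)=K(Q)-\frac12I\le K(Q)/(1+\gamma)$. Hence

$$G(2Q)-G(Q)\ge\frac\gamma2\sum_i\frac{s_i}{1+s_i}\ge\frac{G(Q)^2}{4n\alpha_2^2\,p(1+bp)}. \tag{9}$$

The choice $Q=PI/n$ shows that $\mathcal G(P)\ge cn$. For a nearly optimal random $Q$, the values with $p>p_1$ contribute at most $n\alpha_2P/\sqrt{p_1}$ to $\mathbb EG$. If $p_1$ is a large constant, the values with $p\le p_1$ therefore contribute at least $cn$. Averaging (9) gives $\lambda P\ge\mathcal G(2P)-\mathcal G(P)\ge cn$.

**Step 2: large eigenvalues of $Q$ cause a deficit.** Put $\tau=2/\lambda\le C/n$ and $Q'=Q-(Q-\tau)_+$. Write $B',K'$ for $B(Q'),K(Q')$.

For fixed $B$, the quantity $\log\det(B+K)-\log\det K$ decreases with $K$, and $K(Q)\ge K'$. Together with the concavity of $\log\det$, this gives

$$G(Q)-G(Q')\le\operatorname{tr}\big[(B'+K')^{-1}(B(Q)-B')\big]\le\tau^{-1}\operatorname{tr}(Q-\tau)_+ .$$

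The second inequality uses $B'+K'\ge nA\big(Q'+I/(n\alpha_2^2)\big)A^\dagger$. Since $\delta(Q')\ge0$, it follows that

$$\delta(Q)\ge\tfrac\lambda2\operatorname{tr}(Q-\tau)_+\ge cn\operatorname{tr}(Q-\tau)_+ . \tag{10}$$

An optimal random $Q$ has zero deficit almost surely. This proves (6).

**Step 3: reduction to bounded inputs.** It suffices to prove, for every finitely supported input,

$$I(v;Y)\le\mathcal G(P)+\lambda(\mathbb E|v|^2-P)+C\log n. \tag{11}$$

An input of mean power $p$ has $I(v;Y)\le n\log(1+(\alpha_2^2+b)p)$. By Step 1, this is at most $\lambda p$ when $p$ exceeds a suitable constant $p_*$. Since $\delta(0)\ge0$, such an input satisfies (11). Revealing whether $|v|^2>p_*$ costs at most $\log2$. We may therefore assume $|v|^2\le p_*$.

**Step 4: curvature of $G$.** Put $a=(1+bp_*)/\alpha_1^2$, and write $\|T\|_M^2=\operatorname{tr}[(M^{-1}T)^2]$ for Hermitian $T$. This norm decreases as $M$ increases. On the set $\operatorname{tr}Q\le p_*$,

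$$I\le K\le B+K\le nA(Q+a/n)A^\dagger.$$

Along a line segment in this set, with dots denoting derivatives, we therefore have

$$\ddot G=-\|\dot B+\dot K\|_{B+K}^2+\|\dot K\|_K^2\le-\tfrac12\|\dot Q\|_{Q+a/n}^2+2\|\dot K\|_F^2 .$$

So $G(Q)-\frac12\log\det(Q+a/n)-\|K(Q)\|_F^2$ is concave there.

Apply Jensen's inequality to the martingale $Q_t$ of Section 2.2, and write $\delta_1=\mathbb E\,\delta(Q_1)$. For $t\le1$ we have

$$\mathbb EG(Q_t)-\mathbb EG(Q_1)\le\delta_1,\qquad\mathbb E\|K(Q_1)\|_F^2-\mathbb E\|K(Q_t)\|_F^2\le D(t).$$

It follows that

$$\mathbb E\log\det(Q_t+a/n)-\mathbb E\log\det(Q_1+a/n)\le2\delta_1+2D(t). \tag{12}$$

**Step 5: comparison with the entropy.** Use (5) with $\rho_v=\bar v\bar v^\dagger+(a/n)I$ and $O=\Sigma$. It gives $\int_t^1D^2\le Cn(\Phi_1-\Phi_t)$, where

$$\Phi_t=\mathbb E\operatorname{tr}\phi(Q_t),\qquad\phi(q)=(q+a/n)\log(q+a/n).$$

Let $h$ be the continuously differentiable function that vanishes on $[0,\tau]$ and has $h''=\phi''$ beyond $\tau$. On $[0,p_*]$,

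$$0\le h(q)\le C(q-\tau)_+\log n.$$

The function $\phi(q)-h(q)+(\tau+a/n)\log(q+a/n)$ is concave, as its second derivative shows. Its trace is therefore a concave function of $Q$. Jensen's inequality and (12) yield

$$\Phi_1-\Phi_t\le\mathbb E\operatorname{tr}h(Q_1)+(\tau+a/n)\big(2\delta_1+2D(t)\big).$$

Bounding the first term by (10), we arrive at

$$\int_t^1D^2\le C\,D(t)+C\delta_1\log n. \tag{13}$$

**Step 6: summation over scales.** Put $d(t)=tD(t)$. For $t\le\frac12$, the left side of (13) is at least $tD(2t)^2$. Thus $d(2t)^2\le C\,d(t)+Ct\delta_1\log n$, and so

$$d(2t)\le\tfrac12d(t)+C+C\sqrt{t\,\delta_1\log n}.$$

Sum this over $t=2^{-1},\dots,2^{-J}$, with $J=\lceil\log_2n\rceil$. Since $D\le nb^2p_*^2$, both $d(2^{-J})$ and $\int_0^{2^{-J}}D$ are at most $C$. We obtain

$$\int_0^1D+D(1)\le C+\sum_{j=0}^Jd(2^{-j})\le C\log n+C\sqrt{\delta_1\log n}\le C\log n+\delta_1 .$$

Finally, $\mathbb EG(Q_1)=\mathcal G(P)+\lambda(\mathbb E|v|^2-P)-\delta_1$. Substituting both relations into (4) at $t=1$, the deficit cancels and (11) follows. ∎

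## 7 Appendix C

We prove the Proposition. Apply the Lemma with $\mu_v=0$ and $\rho_v=\psi\psi^\dagger$, where $\psi=x^{\otimes N}$. These vectors lie in the symmetric subspace, whose dimension is $e^\ell$. With $V(s)=\mathbb E|\xi|^2$, we have

$$\int_0^\infty V\,ds=I(v;Y)=:\mathcal I,\qquad\int_0^\infty(-\Phi')\,ds\le\ell. \tag{14}$$

**An operator that estimates the covariance.** On $\mathbb C^m\otimes(\mathbb C^n)^{\otimes N}$, let $W^{(l)}$ act as $W$ on $\mathbb C^m$ and the $l$-th copy of $\mathbb C^n$. The average $\hat W=\frac1N\sum_lW^{(l)}$ does not depend on $v$, and $\hat W\ge I$.

Fix $v$, and write $K=W[x]$. Let $\iota$ be the isometry $z\mapsto z\otimes\psi$. An $m\times m$ matrix $F$ acts on the large space as $F\otimes I$, so $F\iota=\iota F$. Put

$$\Delta_l=W^{(l)}-K,\qquad\Delta=\hat W-K,\qquad\Psi(F)=\big((W-K)F(W-K)\big)[x].$$

We have $\|\Delta_l\|\le\beta$. Since $(W-K)[x]=0$, the operator $\Delta_l$ maps a vector whose $l$-th factor is $x$ into the subspace where that factor is orthogonal to $x$. Consequently

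$$\iota^\dagger\Delta\iota=0,\qquad\iota^\dagger\Delta F\Delta\iota=\frac{\Psi(F)}N,\qquad\|\Delta F\Delta\iota\|\le\frac{3\beta^2\|F\|}N. \tag{15}$$

To see the last bound, expand $N^2\Delta F\Delta\iota=\sum_{l,l'}\Delta_lF\Delta_{l'}\iota$. The diagonal terms have total norm at most $N\beta^2\|F\|$. For $l\ne l'$, the range lies in the subspace where the factors $l,l'$ are orthogonal to $x$ and all the others equal $x$. Different unordered pairs thus have orthogonal ranges. The off-diagonal sum therefore has norm at most $2\binom N2^{1/2}\beta^2\|F\|\le\sqrt2N\beta^2\|F\|$.

**Resolvents.** Let $S=(K+s)^{-1}$, $S_v=(M_v+s)^{-1}$ and $\hat S=(\hat W+s)^{-1}$. Applying the resolvent identity twice gives

$$\hat S-S_v=-S\Delta S+\Xi,\qquad\Xi=\hat S\Delta S\Delta S+(S-S_v).$$

By (15) and the hypothesis on $M_v$,

$$\|\Xi\iota\|\le\chi(s):=C\Big(\frac{\beta^2}N+\frac1{\sqrt m}\Big)\frac1{(1+s)^2}.$$

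Define $\eta(s)^2=m(1+\beta+s)\chi(s)^2$. Then

$$\eta_*:=\Big(\int_0^\infty\eta^2\,ds\Big)^{1/2}\le C\Big(1+\frac{\beta^2\sqrt m}N\Big).$$

**The test matrices.** Write $y=Y_s$, and let $e_i$ be the coordinate vectors of $\mathbb C^m$. In (3), choose

$$O_i=(e_i^\dagger\otimes I)\,\hat S\,(y\otimes I)-\mathbb E[u_i\mid y]\,I .$$

These matrices depend only on $y$ and $s$. Since $u=S_vy$,

$$O_i\psi=\xi_i\psi+(e_i^\dagger\otimes I)(-S\Delta S+\Xi)\iota y,$$

$$O_i^\dagger\psi=\xi_i^*\psi+(y^\dagger\otimes I)(-S\Delta S+\Xi)\iota e_i .$$

By the first identity in (15), $\psi^\dagger O_i\psi=\xi_i+(\iota^\dagger\Xi\iota y)_i$. Hence

$$\Big|\mathbb E\sum_i\xi_i^*\,\psi^\dagger O_i\psi\Big|\ge V-\eta\sqrt V .$$

Given $v$, the covariance of $y$ is at most $S^{-1}\le(1+\beta+s)I$. We use this to bound the mean square of each piece above, summed over $i$.

- The piece containing $\xi$ contributes $V$, both in $O_i\psi$ and in $O_i^\dagger\psi$.
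- The piece containing $\Xi$ contributes at most $\eta^2$ in each.
- By (15), the piece containing $S\Delta S$ contributes at most $\mathbb E\operatorname{tr}S\Psi(S^2)/N$ in $O_i\psi$, and at most $\mathbb E\operatorname{tr}S^2\Psi(S)/N$ in $O_i^\dagger\psi$.

The average of the last two bounds is $r(s)/N$, where

$$r(s)=-\frac12\frac d{ds}\,\mathbb E\operatorname{tr}S\Psi(S),\qquad\int_0^\infty r\,ds=\frac\Gamma2,\qquad\Gamma=\mathbb E\operatorname{tr}K^{-1}\Psi(K^{-1}).$$

So (3) and Minkowski's inequality give

$$V-\eta\sqrt V\le\sqrt{-\Phi'}\,\Big(\sqrt V+\sqrt{r/N}+\eta\Big).$$

Integrate over $s$, using Cauchy–Schwarz and (14):

$$\mathcal I\le(\sqrt\ell+\eta_*)\sqrt{\mathcal I}+\sqrt{\frac{\Gamma\ell}{2N}}+\eta_*\sqrt\ell .$$

Solving this quadratic inequality yields

$$\sqrt{\mathcal I}\le\Big(\frac{\Gamma\ell}{2N}\Big)^{1/4}+\frac32\big(\sqrt\ell+\eta_*\big).$$

**The bound on $\Gamma$.** From $(1+\beta-W)(W-1)\ge0$ we get

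$$\Psi(I)=W^2[x]-K^2\le(1+\beta-K)(K-1).$$

The map $\Psi$ preserves order, and $K^{-1}\le I$. Therefore

$$\Gamma\le m\max_{1\le t\le1+\beta}\frac{(1+\beta-t)(t-1)}t=m\big(\sqrt{1+\beta}-1\big)^2 .$$

If $W_{ij}=0$ for $i\ne j$, then $K$ is diagonal and commutes with $W$. In that case $\Psi(K^{-1})=K^{-1}\Psi(I)$, and

$$\Gamma\le m\max_{1\le t\le1+\beta}\frac{(1+\beta-t)(t-1)}{t^2}=\frac{m\beta^2}{4(1+\beta)} .$$

This proves (7) in both cases. ∎
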